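# Minimal Mappings and Ascent Variables in Federated Nested Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated multi-sequence stochastic approximation solves a nested problem by adding auxiliary variables until the optimality conditions become an average of equations that each client can evaluate alone. We determine how small such a formulation can be. Let $d_0$ be the outer dimension and $d$ the total inner dimension. (i) An exact mapping needs precisely $d_0+2d$ equations for bilevel optimization (BLO), and precisely $d_0+2d-N$ for multi-level compositional optimization (MCO) with $N$ inner levels. At every size from $d_0$ up to one below this threshold, the best possible bias is $\Theta(\tau^2)$, where $\tau$ measures heterogeneity. Thus the bilevel mapping of FedMSA is minimal, while its compositional mapping is biased and cannot be repaired without enlarging it. (ii) If the mapping is the gradient of an averaged loss, that loss must have at least $d$ ascent directions, however many descent variables are added. This holds even for penalty formulations that are exact only in a limit, provided their stationary points are nondegenerate and their critical values have an expansion in the penalty parameter. The Lagrangian and the value-function penalty therefore have the fewest possible variables and the fewest possible ascent variables.

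## 1 Introduction

Stochastic approximation finds a root of a mapping that is observed through averages. With multiple coupled sequences it also handles nested problems [2, 3], and Tarzanagh, Li, Sharma and Oymak [1] brought this approach to federated learning with FedMSA. Writing a bar for the average over clients, their two applications are

$$\min_x\ F(x)=\bar f(x,w^\star(x)),\qquad w^\star(x)=\arg\min_w \bar g(x,w), \tag{BLO}$$

$$\min_x\ F(x)=\bar f_N\circ\cdots\circ\bar f_0(x). \tag{MCO}$$

Neither objective is an average of client objectives. For (BLO), linearity in the clients is restored by two auxiliary sequences $w,v$ and the local mapping

$$\nabla_x f-\nabla^2_{xw}g\,v,\qquad \nabla_w g,\qquad \nabla^2_{ww}g\,v-\nabla_w f. \tag{1}$$

For (MCO), [1] uses sequences $z_1,\dots,z_N$, with $z_0=x$, and the local mapping

$$\nabla f_0(z_0)\cdots\nabla f_N(z_N),\qquad z_n-f_{n-1}(z_{n-1})\quad(1\le n\le N). \tag{2}$$

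Fully first-order bilevel methods [4, 5] also use two auxiliary sequences. They solve

$$\min_{x,w}\ \max_{w'}\ \ \bar f(x,w)+\delta^{-1}\big(\bar g(x,w)-\bar g(x,w')\big) \tag{3}$$

for a small $\delta>0$.

**The question of minimal formulations.** Each auxiliary coordinate must be stored, updated and synchronized. Ascent variables carry a further cost, since they turn minimization into a saddle-point problem. How many of each are needed?

The answer cannot be read from the optimality conditions. A client may apply any transformation to its own functions, and the auxiliary variables need not resemble $w$ or $v$. For example, when $x$ is a scalar, one might hope to compute all inner quantities by minimization and use one multiplier for the remaining equation $F'(x)=0$.

**Contributions:**

- **Minimal mappings (Theorem 3.1).** We find the order of the optimal bias at every size, with no regularity assumption on the mapping.
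- **Minimal number of ascent variables (Theorem 3.2).** Every saddle reformulation, exact or of penalty type, needs $d$ ascent variables and $d_0+2d$ variables in all.
- **Bilevel optimization (Sec. 2.2).** Both (1) and (3) are optimal, even when $x$ is a scalar.
- **Compositional optimization (Sec. 2.3).** The root of the averaged mapping (2) is in general not stationary for (MCO), and no mapping of the same size is exact. We give an exact mapping of minimal size.

| Problem | Formulation | Size | Ascent variables | Status |
|---|---|---|---|---|
| BLO | Mapping (1) [1, 3] | $d_0+2d$ | $d$ | exact, optimal in both counts |
| BLO | Penalty (3) [4, 5] | $d_0+2d$ | $d$ | exact as $\delta\to0$, optimal in both counts |
| MCO | Mapping (2) [1] | $d_0+d$ | n/a | bias $\Omega(\tau^2)$ is unavoidable |
| MCO | Mapping (5) | $d_0+2d-N$ | n/a | exact, optimal size |
| MCO | Lagrangian (4) | $d_0+2d$ | $d$ | exact, optimal among saddle reformulations |

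*Table 1: Formulations of federated nested problems. The optimality statements are proved in this paper.*

## 2 Our Setting and Proposed Mappings

A *type* $\xi$ is the list of functions held by one client. A *population* is a finite set of types with positive real weights $\mu_\xi$. Its nested problem is formed from the weighted averages of these functions.

Both (BLO) and (MCO) can be written as minimizing $\bar\phi(z)$ subject to $\bar c(z)=0$. Here $z\in\mathbb R^{d_0+d}$ consists of $x$ and the inner variables, and $c$ takes values in $\mathbb R^d$. We group a client's functions into *blocks* $\xi_b$ according to the point $z_b$ at which they are evaluated.

- **BLO.** There is one block $(f,g)$, evaluated at $z=(x,w)$. We set $\phi=f$ and $c=-\nabla_w g$.
- **MCO.** The blocks are $f_n:\mathbb R^{d_n}\to\mathbb R^{d_{n+1}}$ for $0\le n\le N$, with $d_{N+1}=1$, and $f_n$ is evaluated at $z_n$. We set $d=d_1+\dots+d_N$, $\phi=f_N(z_N)$ and $c_n=f_{n-1}(z_{n-1})-z_n$. As in (2), $\nabla f_n$ is the transposed Jacobian.

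The Lagrangian of a client is

$$\mathcal L^\xi(s)=\phi^\xi(z)+\lambda\cdot c^\xi(z),\qquad s=(z,\lambda)\in\mathbb R^{d_0+2d}. \tag{4}$$

Our results hold near every reference type $\xi^\circ$ of the following kind.

**Assumption 1.** The functions in $\xi^\circ$ are $C^\infty$, and its nested objective has a stationary point $x^\circ$ with $\nabla^2F(x^\circ)\succ0$. For BLO, $g$ is strongly convex in $w$. For MCO, neither $\nabla(f_N\circ\cdots\circ f_1)(f_0(x^\circ))$ nor $\nabla(f_{N-1}\circ\cdots\circ f_0)(x^\circ)$ is zero.

Let $\mathcal P_q$ be the space of perturbations that add a polynomial of degree at most $q$ to each scalar component of each block. The polynomials are multiplied by a fixed smooth compactly supported cutoff, equal to one near the reference solution. Fix a Euclidean norm on $\mathcal P_q$ and put

$$\Xi_{q,\tau}=\{\xi^\circ+p:\ p\in\mathcal P_q,\ \|p\|\le\tau\}.$$

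On bounded sets, the mappings (1) and (2) of these clients have Jacobians within $O(\tau)$ of each other, which is the notion of heterogeneity in [1]. For small $\tau$, every population from $\Xi_{q,\tau}$ has a unique stationary point $x^\star$ near $x^\circ$. It depends smoothly on the average perturbation.

### 2.1 Mappings and Saddle Reformulations

**Definition 2.1.** A *mapping of size $D$* consists of a set $\Theta$, functions $\Phi^\xi:\Theta\to\mathbb R^D$ for $\xi\in\Xi_{q,\tau}$, and a decoder $\pi:\Theta\to\mathbb R^{d_0}$, such that

$$\sum_\xi\mu_\xi\Phi^\xi(\theta)=0$$

has a solution for every population. Its *bias* is the supremum of $\|\pi(\theta)-x^\star(\mu)\|$ over populations and solutions. Let $b_D(\tau)$ be the infimum of the bias over mappings of size $D$.

The mapping may be discontinuous and may depend on $\xi^\circ$ and $\tau$. Every multi-sequence system in [1] has this form. So does the fixed-point equation of any deterministic method in which stateless clients run local steps from a state in $\mathbb R^D$ and the server averages the results.

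**Definition 2.2.** Let $T$ be a finite set of types and $O\subset(0,\infty)^T$ a nonempty open convex set of weights. A *saddle reformulation with $D$ variables* consists, for each small $\delta>0$, of $C^2$ losses $\ell^\xi_\delta$ on an open subset of $\mathbb R^D$, a decoder $\pi_\delta$, and a continuous map $\theta_\delta$ on $O$, such that:

- **R1.** The point $\theta_\delta(\mu)$ is stationary for $\sum_\xi\mu_\xi\ell_\delta^\xi$, with nonsingular Hessian $H_\delta(\mu)$.
- **R2.** As $\delta\to0$, $\pi_\delta(\theta_\delta(\mu))\to x^\star(\mu)$ locally uniformly on $O$.
- **R3.** Let $B(\delta,\mu)=\sum_\xi\mu_\xi\ell^\xi_\delta(\theta_\delta(\mu))$. For some integers $k\ge1$ and $m\ge0$, the function $\delta^mB(\delta^k,\mu)$ extends to a neighborhood of some point of $\{0\}\times O$ as a smooth function that is analytic in $\delta$.

Its number of *ascent variables* is the number of negative eigenvalues of $H_\delta(\mu)$.

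At a min–max solution satisfying the usual second-order sufficient conditions, this number is the dimension of the maximizing variable. For a nondegenerate minimization under averaged equality constraints, written as a Lagrangian, it is the number of constraints.

Condition R3 holds for smooth exact reformulations, which do not depend on $\delta$. It also holds whenever $B$ is semialgebraic: by Puiseux's theorem with parameters [19], an analytic extension then exists for all $\mu$ outside a nowhere dense set. The losses may use many different powers of $\delta$, and their conditioning may deteriorate as $\delta\to0$.

### 2.2 Federated Bilevel Optimization

With $\lambda=v$, mapping (1) is $\nabla\mathcal L^\xi$ up to signs and ordering. By Lemma A.1, $\mathcal L$ is an exact saddle reformulation with $d_0+2d$ variables and $d$ ascent variables.

Substituting $w'=w+\delta v$ into the client loss of (3) gives

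$$f(x,w)-\int_0^1v\cdot\nabla_wg(x,w+t\delta v)\,dt,$$

which equals $\mathcal L$ at $\delta=0$. For data that are analytic near the solution, the implicit function theorem shows that (3) satisfies R1–R3 with the same two counts.

### 2.3 Federated Multi-Level Compositional Optimization

Averaging (2) produces an average of products, whereas $\nabla F$ is a product of averages. The gradient of (4) corrects this by adding the adjoint variables of backpropagation. One coordinate per level can then be saved, because stationarity depends only on the directions of the adjoints.

For $1\le n\le N$, choose a coordinate $i_n$ at which the reference multiplier $\lambda_n$ is nonzero (see Lemma A.1). Introduce $\nu_n\in\mathbb R^{d_n}$ with its $i_n$-th coordinate fixed to one. Put $\nu_{N+1}=1$ and $r_n=\nabla f_n(z_n)\nu_{n+1}$. Our mapping is

$$r_0,\qquad z_n-f_{n-1}(z_{n-1}),\qquad r_n-(r_n)_{i_n}\nu_n\qquad(1\le n\le N). \tag{5}$$

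Coordinate $i_n$ of the last expression is identically zero and is dropped. This leaves $d_0+2d-N$ equations in as many unknowns.

## 3 Optimality Analysis

Set $D^\star=d_0+2d$ for BLO and $D^\star=d_0+2d-N$ for MCO.

**Theorem 3.1.** Suppose Assumption 1 holds, and fix $q\ge2$. As $\tau\to0$,

$$b_D(\tau)=\begin{cases}\Theta(\tau), & D<d_0,\\ \Theta(\tau^2), & d_0\le D<D^\star,\\ 0, & D\ge D^\star.\end{cases}$$

The lower bounds use at most $2D^\star$ clients. The constants depend on the reference type and the perturbation space.

**Theorem 3.2.** Suppose Assumption 1 holds, and fix $D\ge1$. Let $T$ consist of $\xi^\circ$ and the types $\xi^\circ+\tau p$, where $p$ runs through an orthonormal basis of $\mathcal P_{3D+2}$ and $\tau>0$ is sufficiently small. Every saddle reformulation on $T$ with $D$ variables satisfies

$$D\ge d_0+2d.$$

Moreover, for all sufficiently small $\delta$ and all $\mu\in O$, the matrix $H_\delta(\mu)$ has at least $d$ negative eigenvalues. The Lagrangian (4) attains both bounds.

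**Comparison with previous BLO and MCO results.** Earlier work shows that particular schemes fail, such as local substitutes for the global Hessian [6, 7] and plain federated averaging for compositions [8]. Theorem 3.1 covers all mappings. It also shows that auxiliary sequences do not improve the order of the bias until the threshold is reached. With $D^\star-1$ equations, the best order is still that of averaging the clients' own solutions once.

**Comparison with elicitation results.** The closest lower bounds that we know concern statistics that are exactly a function of the minimizer of an expected loss [10, 11, 12]. This corresponds to having no ascent variables and no parameter $\delta$. Theorem 3.2 rules out every finite number of variables, even when $d-1$ ascent variables and a vanishing error are allowed.

## 4 Examples

**The bias of mapping (2).** Take $N=1$ and two equally weighted clients with

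$$f_0^\pm(x)=(1\pm\tau)x,\qquad f_1^\pm(z)=\tfrac12z^2\pm\tau z.$$

Then $F(x)=x^2/2$. The average of (2) is $(z+\tau^2,\ z-x)$, whose root has $x=-\tau^2$. The stationarity guarantee stated for MCO in [1] therefore requires a different mapping.

**Instances of Assumption 1.** For any widths $d_1,\dots,d_N\ge2$, take $f_0(x)=(x_1,\|x\|^2/2,0,\dots,0)$. Let each middle level copy the first two coordinates, and let $f_N$ return the second coordinate. The assumption holds at $x^\circ=0$.

**Why scalar BLO needs three equations.** Let $f=\frac12x^2+ax+bxw+ew$ and $g=\frac12w^2-(kx+l)w$. Then

$$x^\star=-\frac{a+bl+ek}{1+2bk}.$$

A linear space of coefficients on which $x^\star$ vanishes through second order must satisfy $a=0$ and $bl+ek=0$. Its codimension is at least three. Appendix B generalizes this count.

**Structured subclasses can be easier.** Suppose all clients have $g=\frac12\|w-a\|^2$ and $f=\frac12x^2-x\psi(w)$, with only $a$ and $\psi$ varying. Minimizing the average of

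$$\|w-a\|^2+\delta\,(x-\psi(w))^2$$

recovers $x^\star$ as $\delta\to0$, with no ascent variable. Theorem 3.2 shows that no such separation of scales works on the full class, where the inner problem can depend on $x$.

## 5 Related Work

**Federated nested optimization.** The bilevel mapping (1) comes from Dagréou et al. [3], and the multi-sequence framework from Shen and Chen [2]. Federated methods include [1, 5, 6, 7, 8]. Gao [9] uses Jacobian–vector products for federated MCO, and we claim no novelty for adjoint variables themselves. The second-order accuracy of one-shot averaging is also familiar [14]. Bilevel oracle lower bounds, such as [15], count queries and do not restrict the variables of a formulation.

**Identification and elicitation.** In statistical language, an exact mapping identifies a functional and a minimized loss elicits it. Frongillo and Kash [10] develop the associated notions of dimension. Lower bounds through affine subspaces of level sets appear there and in [13]. Fissler and Hoga [11] exhibit identifiable pairs that are not jointly elicitable, trace the gap to Hessian symmetry, and bypass it with lexicographic scores. Jia [12] proves an unbounded gap between identification and elicitation using central moments.

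**Sources of the techniques.** Bounding the number of real messages by second derivatives goes back to Abelson [16]. Our use of repeated Lie brackets is analogous to nonexistence proofs for finite-dimensional filters [17]. The filtration in Lemma C.3 is the linear-algebra construction known as the Jantzen filtration. Part (iii) of that lemma extends the classical fact that constant-rank gradient maps have affine level sets [18].

## 6 Conclusions and Discussion

We determined the minimal size of an exact federated mapping for BLO and MCO, the order of the best bias below that size, and the minimal number of ascent variables.

These are statements about formulations. They do not bound bits per round, since clients with memory can transmit a large mapping gradually. They also use arbitrary real client weights, which prevents encoding a population in the digits of one average. Finally, Theorem 3.2 assumes R1 and R3. We do not know whether it holds for arbitrary sequences of losses without an expansion in the penalty parameter.

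## Appendix A: Auxiliary Lemmas

Let $s=(z,\lambda)$ be the stationary point of the averaged Lagrangian corresponding to $x^\star$, and let $J$ be the Hessian there. For $\kappa\in\mathbb R^{d_0+d}$, write

$$\omega=(u,\eta)=J^{-1}(\kappa,0).$$

Call $\kappa$ *active* if, for every block $b$, the part $u_b$ of $u$ in the coordinates $z_b$ is nonzero.

**Lemma A.1.** The following hold at the reference type.

1. $J$ is nonsingular and has exactly $d$ negative eigenvalues.
2. There is an active vector supported on the coordinates $x$. For each $b$, there is one supported on the coordinates $z_b$.
3. For MCO, $\lambda_n\ne0$ and $d_n\ge2$ for $1\le n\le N$.

For small $\tau$, they hold for all populations, with the same active vectors.

*Proof.* Let $A$ be the Jacobian of $c$. Its square submatrix in the inner variables is invertible. Let $U$ be the Jacobian of the map from $x$ to the feasible point $z$. Then

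$$J=\begin{pmatrix}\nabla^2_{zz}\mathcal L&A^\top\\A&0\end{pmatrix},\qquad \ker A=\operatorname{range}U,\qquad U^\top\nabla^2_{zz}\mathcal L\,U=\nabla^2F\succ0.$$

Part 1 is the standard inertia formula for a KKT matrix with full-rank constraints and positive definite reduced Hessian. Solving $J\omega=(\kappa,0)$ gives

$$u=U(\nabla^2F)^{-1}U^\top\kappa.$$

For BLO, every nonzero $\kappa$ supported on $x$ is therefore active.

For MCO, let $U_n$ be the rows of $U$ belonging to $z_n$. For each $b$ we have $U_N=M_bU_b$, where $M_b$ is a product of Jacobians. By assumption, some $e$ has $U_N^\top e\ne0$. Take $\kappa$ supported on $z_b$ with $\kappa_b=M_b^\top e$. Then

$$e\cdot u_N=e^\top U_N(\nabla^2F)^{-1}U_N^\top e>0.$$

Since $u_N=M_nu_n$, every $u_n$ is nonzero. This proves part 2.

Stationarity gives $\lambda_n=\nabla f_n(z_n)\lambda_{n+1}$, with $\lambda_{N+1}=1$. By assumption $\lambda_1\ne0$, so every $\lambda_n$ is nonzero. Also $\lambda_n\cdot u_n=\nabla F\cdot u_0=0$, which forces $d_n\ge2$. The last assertion follows by continuity. ∎

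Write $\dot{\mathcal L}_p=\mathcal L^{\xi^\circ+p}-\mathcal L^{\xi^\circ}$, which is linear in $p$. Define $\mathcal C=\mathbb R^d$ for BLO and $\mathcal C=\prod_{n=1}^N\lambda_n^\perp$ for MCO, using the reference multipliers. In both cases,

$$D^\star=d_0+d+\dim\mathcal C.$$

**Lemma A.2.**

1. At every $s$ near the reference point $s^\circ$, the map $p\mapsto\nabla\dot{\mathcal L}_p(s)$ sends $\mathcal P_2$ onto $\mathbb R^{d_0+2d}$.
2. Let $\kappa$ be active. For every $r\in\mathbb R^{d_0+d}$ and $\beta\in\mathcal C$, some $p\in\mathcal P_2$ satisfies $\nabla\dot{\mathcal L}_p(s^\circ)=0$ and $\nabla^2\dot{\mathcal L}_p(s^\circ)\,\omega=(r,\beta)$.

*Proof.* Denote the components of $p$ by dots. For the two problems,

$$\dot{\mathcal L}_p=\dot f-\lambda\cdot\nabla_w\dot g\qquad\text{and}\qquad\dot{\mathcal L}_p=\sum_{n=0}^N\lambda_{n+1}\cdot\dot f_n(z_n).$$

Affine perturbations prescribe the gradient freely, using $\lambda_{n+1}\ne0$ for MCO. This proves part 1.

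For part 2, translate coordinates so that $z^\circ=0$. We first obtain $\beta$.

- For BLO, take $\dot g=-(\beta\cdot w)(u_x\cdot x)/\|u_x\|^2$, where $u_x\ne0$ because $u=Uu_x$. Add a linear $\dot f$ that cancels the gradient of $\dot{\mathcal L}_p$.
- For MCO, take $\dot f_n=\beta_{n+1}(u_n\cdot z_n)/\|u_n\|^2$ for $n<N$. The gradient vanishes because $\beta_{n+1}\perp\lambda_{n+1}$.

In both cases the multiplier component of $\nabla^2\dot{\mathcal L}_p\,\omega$ is $\beta$.

Now add $\frac12z^\top Qz$ to $\dot f$ for BLO. For MCO, add $\frac12(z_n^\top Q_nz_n)\lambda^\circ_{n+1}/\|\lambda^\circ_{n+1}\|^2$ to each $\dot f_n$. This preserves the gradient and the multiplier component. It changes the $z$-component by $Qu$ or by $(Q_nu_n)_n$. A symmetric matrix can send a nonzero vector to any prescribed vector, so we can obtain $r$. ∎

## Appendix B: Proof of Theorem 3.1

**Upper bounds.** Padding a mapping with zeros shows that $b_D$ is nonincreasing in $D$. The constant decoder $x^\circ$ has bias $O(\tau)$.

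With $D=d_0$, use $\Phi^\xi(x)=x-x^\star(\xi)$. Its root is the average of the clients' own solutions. This agrees with the solution for the average type through first order in the perturbations, so the bias is $O(\tau^2)$.

For BLO and $D=D^\star$, restrict (1) to a small neighborhood of $s^\circ$. It is exact by Lemma A.1 and the implicit function theorem.

For MCO, use (5) with $x$ restricted to a small neighborhood of $x^\circ$. The true intermediate values and the normalized multipliers form a root. Conversely, at any root, each $z_n$ is the true intermediate value at $x$, and $\nabla\bar f_n(z_n)\nu_{n+1}$ is a multiple of $\nu_n$ for $n\ge1$. By the chain rule, $\nabla F(x)$ is a multiple of $\nabla\bar f_0(x)\nu_1=0$. Hence $x=x^\star$.

**A subspace on which the solution moves.** Let $s'(p)$ and $s''(p)$ be the first two derivatives at $t=0$ of the stationary point for the type $\xi^\circ+tp$. Write $x'$ and $x''$ for their outer components. Choose an active $\kappa$ supported on $x$. Differentiating

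$$\nabla\mathcal L^{\xi^\circ}(s)+t\nabla\dot{\mathcal L}_p(s)=0$$

twice gives

$$s'=-J^{-1}\nabla\dot{\mathcal L}_p,\qquad \kappa\cdot x''=-\nabla^3\mathcal L^{\xi^\circ}[\omega,s',s']-2\,s'\cdot\nabla^2\dot{\mathcal L}_p\,\omega. \tag{6}$$

Let $\mathcal R=\{0\}\times\mathbb R^d\times\mathcal C$, a subspace of $\mathbb R^{d_0+2d}$ of dimension $D^\star-d_0$. By Lemma A.2 there are linear maps $L_1,L_2:\mathcal R\to\mathcal P_2$ with

$$s'(L_1y)=y,\qquad s'(L_2y)=0,\qquad\nabla^2\dot{\mathcal L}_{L_2y}\,\omega=y.$$

For $p=(L_1+\Lambda L_2)y$, equation (6) gives $x'=0$ and

$$\kappa\cdot x''=Q(y)-2\Lambda\|y\|^2,$$

where the quadratic form $Q$ does not depend on $\Lambda$. Fix $\Lambda$ large enough that this expression is negative definite.

The map $L_1+\Lambda L_2$ is injective, since $s'=y$. Add to its range a $d_0$-dimensional subspace on which $x'$ is injective, which exists by Lemma A.2. The result is a $D^\star$-dimensional space $\mathcal S\subset\mathcal P_2$ in which every nonzero $p$ has $(x'(p),x''(p))\ne0$.

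Uniformly over unit vectors $p\in\mathcal S$,

$$x^\star(\xi^\circ\pm\rho p)-x^\circ=\pm\rho\,x'(p)+\tfrac12\rho^2x''(p)+O(\rho^3).$$

By compactness of the unit sphere, there is $\gamma>0$ such that, for all small $\rho>0$ and all unit $p\in\mathcal S$,

$$\max_\pm\|x^\star(\xi^\circ\pm\rho p)-x^\circ\|\ge\gamma\rho^2. \tag{7}$$

**Lower bounds.** Consider a mapping of size $D<D^\star$. Take an orthonormal basis $p_1,\dots,p_{D^\star}$ of $\mathcal S$ and the types $\xi_i^\pm=\xi^\circ\pm\tau p_i$. Let $\theta$ be a root for equal weights. Since $D<D^\star$, some unit vector $t\in\mathbb R^{D^\star}$ satisfies

$$\sum_it_i\big(\Phi^{\xi_i^+}(\theta)-\Phi^{\xi_i^-}(\theta)\big)=0.$$

Thus $\theta$ is also a root when $\xi_i^\pm$ has weight $1\pm t_i/2$, and when it has weight $1\mp t_i/2$. The three average types are $\xi^\circ$ and $\xi^\circ\pm\rho p$, where $p=\sum_it_ip_i$ and $\rho=\tau/(2D^\star)$. They share the output $\pi(\theta)$, so (7) bounds the bias below by $\gamma\rho^2/2$.

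If $D<d_0$, apply the same argument to the subspace on which $x'$ is injective. There the right side of (7) can be replaced by a positive multiple of $\rho$. ∎

## Appendix C: Proof of Theorem 3.2

### C.1 Auxiliary Lemmas

We now regard $z$ as a smooth function of the unnormalized weights $\mu\in O\subset\mathbb R^T$.

A *jet functional at $z$* is a finite expression

$$h(\xi)=h_\varnothing+\sum_b\sum_\alpha h_{b,\alpha}\cdot\partial^\alpha\xi_b(z_b).$$

Evaluating it on $T$ gives a vector in $\mathbb R^T$. Its *$b$-part* consists of the terms involving $\xi_b$. A derivative $\partial^\alpha$ has *order* $|\alpha|$, except that derivatives of the inner BLO objective $g$ are assigned order $|\alpha|-1$.

**Lemma C.1.** Fix a block $b$. In each of the following cases, $D+1$ jet functionals, based where the cutoff equals one, are linearly independent in $\mathbb R^T$.

1. Their $b$-parts are nonzero, have order at most one, and are based at distinct points.
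2. Their $b$-parts are based at one point and have orders exactly $1,\dots,D+1$.

*Proof.* Suppose a linear combination vanishes on $T$. Subtracting its value at $\xi^\circ$ shows that its $b$-part annihilates all polynomials of degree at most $3D+2$.

Such polynomials can realize arbitrary derivatives through order two at $D+1$ distinct points. To treat one point, take for each other point an affine function vanishing there but not at the chosen point. Multiply the cubes of these functions by a suitable quadratic. In case 1, every coefficient of the combination is therefore zero.

In case 2, all derivatives have degree at most $D+2$ and can be prescribed freely. The coefficients vanish successively, starting from the highest order. ∎

Define

$$e_i(\mu)=\big(c_i^\xi(z(\mu))\big)_{\xi\in T},\qquad E_\mu=\operatorname{span}\{e_1(\mu),\dots,e_d(\mu)\},$$

and let $Z_\mu$ be the span of the gradients in $\mu$ of the coordinates of $z$.

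Implicit differentiation of $\sum_\xi\mu_\xi\nabla\mathcal L^\xi(s)=0$ gives, up to the positive normalizing factor $1/\sum_\xi\mu_\xi$,

$$\frac{\partial(\kappa\cdot z)}{\partial\mu_\xi}=-u\cdot\nabla_z\mathcal L^\xi(s)-\eta\cdot c^\xi(z). \tag{8}$$

This is a jet functional of order at most one. If $\kappa$ is active, every $b$-part has order exactly one. Indeed, (8) contains $-u\cdot\nabla f$ for BLO, and $-u_n^\top\nabla f_n\,\lambda_{n+1}$ for each MCO block.

Each $e_i$ has order zero, and every nonzero combination of the $e_i$ has a nonzero part in some block. Differentiating $\sum_\xi\mu_\xi c^\xi(z)=0$ shows that $e_i\in Z_\mu$. By Lemma A.2, the vectors $\nabla\mathcal L^\xi(s)$ for $\xi\in T$ span $\mathbb R^{d_0+2d}$. Consequently,

$$E_\mu\subset Z_\mu,\qquad\dim E_\mu=d,\qquad\dim Z_\mu=d_0+d. \tag{9}$$

**Lemma C.2.** Let $V\subset\mathbb R^T$ be a subspace of dimension at most $D$, and let $K=(\mu+V^\perp)\cap O$. If $x^\star$, or some $z_b$, is constant on $K$, then $Z_\mu\subset V$.

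*Proof.* Choose an active $\kappa$ supported on the coordinates that are constant. At each point of $K$, the gradient (8) lies in $V$ and has a nonzero part in every block. By Lemma C.1, each $z_b$ takes at most $D$ values on $K$. Since $K$ is connected, all of $z$ is constant on it. The gradients of its coordinates therefore lie in $V$. ∎

The next lemma separates the scales of a penalty family. We write $\partial_X$ for differentiation in $\mu$ along $X$, and $X^0$ for the value of $X$ at $\delta=0$.

**Lemma C.3.** Let $B(\delta,\mu)$ be smooth near a point $(0,\mu)$ and analytic in $\delta$. Put $S=\nabla_\mu^2B$. For $\mu$ in some open ball and $\delta$ near zero, there is a smooth basis $R_i(\delta,\mu)$ of $\mathbb R^T$, with dual basis $R_i^*$, such that

$$SR_i=\varepsilon_i\delta^{a_i}R_i^*,\qquad\varepsilon_i\in\{-1,1\},\quad a_i\in\{0,1,\dots,\infty\}, \tag{10}$$

where $\delta^\infty=0$.

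For an integer $a$, put $W^a_\mu=\operatorname{span}\{R_i^*(0,\mu):a_i\le a\}$. Fix $a\ge0$. Call a smooth vector field $X(\delta,\mu)$ *admissible* if $\delta^{-a}SX$ extends smoothly to $\delta=0$, and denote its value there by $\sigma(X)$. Then:

- (i) The fields $\sigma(X)$ are exactly the smooth sections of $W^a$.
- (ii) For admissible $X$ and $Y$, the field $\partial_{X^0}\sigma(Y)-\partial_{Y^0}\sigma(X)$ is a section of $W^a$.
- (iii) Within the ball, $W^a$ is constant on each affine space $\mu+(W_\mu^a)^\perp$.

*Proof.* If $S$ is identically zero, any basis works. Otherwise, analyticity lets us factor out the largest power $\delta^j$ that divides $S$. The symmetric form $\delta^{-j}S$ is nonzero on some vector at some point $(0,\mu)$. Shrink to a neighborhood of that point and normalize the vector so that the form equals $\pm1$ on it. Repeat on its orthogonal complement with respect to this form. These operations preserve smoothness and analyticity in $\delta$, and they yield (10).

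A field $X=\sum_i\chi_iR_i$ is admissible exactly when $\delta^{a-a_i}$ divides $\chi_i$ for every $a_i<a$. In that case,

$$X^0=\sum_{a_i\ge a}\chi_i^0R_i^0,\qquad \sigma(X)=\sum_{a_i\le a}\varepsilon_i\,(\delta^{a_i-a}\chi_i)^0\,(R_i^*)^0. \tag{11}$$

This proves (i).

Symmetry of the third derivatives of $B$ gives

$$\partial_X(SY)-\partial_Y(SX)=S(\partial_XY-\partial_YX).$$

After division by $\delta^a$, the left side is smooth at $\delta=0$. Thus $\partial_XY-\partial_YX$ is admissible, and (ii) follows from (i).

For (iii), apply (ii) with $X=R_i$ and $a_i>a$. These fields have $\sigma(X)=0$, and their values at $\delta=0$ span $(W^a)^\perp$. Hence differentiation along $(W^a)^\perp$ preserves sections of $W^a$. It follows that $W^a$ is constant along every curve tangent to $(W^a)^\perp$.

Given $v\in(W^a_\mu)^\perp$, follow from $\mu$ the vector field obtained by projecting $v$ onto $(W^a)^\perp$. Since $W^a$ stays constant, the velocity stays equal to $v$. The curve is therefore the line $\mu+tv$. ∎

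### C.2 Proof of the Theorem

Let $G$ be the $|T|\times D$ matrix with rows $\nabla\ell^\xi_\delta(\theta_\delta(\mu))^\top$, and write $H=H_\delta(\mu)$. By R1 and implicit differentiation,

$$\nabla_\mu B=\big(\ell_\delta^\xi(\theta_\delta(\mu))\big)_{\xi\in T},\qquad S=\nabla_\mu^2B=-GH^{-1}G^\top. \tag{12}$$

Replacing $\delta$ by $\delta^k$ and multiplying the losses by $\delta^m$ does not affect the conclusion. We may therefore apply Lemma C.3 to $B$.

For fixed $\delta>0$, the nonsingular matrix $H$ has constant inertia on the connected set $O$. It suffices to prove the eigenvalue bound at one $\mu$, so we may shrink $O$ to smaller balls.

By (12), every $W^a$ has dimension at most $D$. Let $W$ be the largest of these spaces. By (10), $W_\mu$ is the limit of $\operatorname{range}S(\delta,\mu)$ as $\delta\to0$, and the two have the same dimension.

**Case 1: $E_\mu\cap W_\mu=\{0\}$ for some $\mu$.**

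Fix this $\mu$ and put $V_\delta=\operatorname{range}G$. Every sequence $\delta\to0$ has a subsequence along which $V_\delta$ has constant dimension and converges to a subspace $V$. By (12), $W_\mu\subset V$.

Let $v\in V^\perp$ with $\mu+v\in O$, and let $v_\delta$ be its projection onto $V_\delta^\perp$, so that $v_\delta\to v$. Since $G^\top v_\delta=0$, the point $\theta_\delta(\mu)$ is stationary for all weights $\mu+tv_\delta$. The set of $t\in[0,1]$ for which

$$\theta_\delta(\mu+tv_\delta)=\theta_\delta(\mu)$$

contains zero, is closed by continuity, and is open by the implicit function theorem. It therefore contains one. Condition R2 now gives $x^\star(\mu+v)=x^\star(\mu)$.

Lemma C.2 yields $Z_\mu\subset V$. Since the original sequence was arbitrary, (9) implies that, for all small $\delta$,

$$\operatorname{rank}G\ge d_0+d,\qquad\operatorname{rank}G-\operatorname{rank}S\ge d.$$

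Put $M=\operatorname{range}(H^{-1}G^\top)$ and $M_0=M\cap\ker G$. Then $\dim M=\operatorname{rank}G$ and $GM=\operatorname{range}S$, so $\dim M_0\ge d$. For $y=H^{-1}G^\top r\in M$ and $y_0\in M_0$,

$$y^\top Hy_0=r^\top Gy_0=0.$$

Thus $H$ vanishes as a bilinear form on $M_0$. A nonsingular symmetric form that vanishes on a $d$-dimensional subspace has at least $d$ eigenvalues of each sign. Moreover, $M$ and $M_0$ are $H$-orthogonal, so

$$D\ge\dim M+\dim M_0\ge d_0+2d.$$

**Case 2: $E_\mu\cap W_\mu\ne\{0\}$ for every $\mu$.**

Let $a\ge0$ be the least integer such that $E\cap W^a$ is nonzero throughout some open ball. Restrict to that ball, and use admissibility with this $a$.

*Step 1: $Z\subset W^a$ on a smaller ball.* Shrink until $E\cap W^a$ has constant dimension. It then has a smooth local section $e$. After shrinking again, we may assume that the $b$-part of $e$ is nowhere zero for one fixed $b$.

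On $(\mu+(W_\mu^a)^\perp)\cap O$, all values of $e$ lie in the fixed space $W_\mu^a$, by Lemma C.3(iii). Lemma C.1 shows that $z_b$ takes at most $D$ values there, so it is constant. Lemma C.2 gives $Z_\mu\subset W^a_\mu$.

By (9) and Lemma C.3(i), we can now choose admissible fields $X_1,\dots,X_d$ with $\sigma(X_i)=e_i$.

*Step 2: $\partial_{X_i^0}z=0$ for every $i$.* Fix $i$ and an active $\kappa$. Starting from $h_0=\nabla_\mu(\kappa\cdot z)$, define

$$h_{j+1}=\partial_{X_i^0}h_j-\partial_{Y_j^0}e_i,$$

where $Y_j$ is admissible and $\sigma(Y_j)=h_j$. By Step 1 and Lemma C.3(i)–(ii), each $h_j$ is a smooth section of $W^a$.

Each $h_j$ is also a jet functional at $z(\mu)$ with smooth coefficients. Differentiating a coefficient does not raise the order. Differentiating the base point of block $b$ adds one derivative in the direction

$$\zeta_b=\partial_{X_i^0}z_b.$$

The term $\partial_{Y_j^0}e_i$ has order at most one. By induction, $h_j$ has order at most $j+1$. Its terms of order $j+1$ in block $b$ are the order-one terms of $h_0$ in that block, composed with $(\zeta_b\cdot\nabla)^j$.

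Suppose $\zeta_b\ne0$ at some point. A product of nonzero constant-coefficient differential operators is nonzero. At that point, the $b$-parts of $h_0,\dots,h_D$ therefore have orders exactly $1,\dots,D+1$. By Lemma C.1 these vectors are independent, contradicting $\dim W^a\le D$. Hence every $\zeta_b$ vanishes, which means

$$X_i^0\perp Z\qquad(1\le i\le d). \tag{13}$$

*Step 3: counting signs and dimensions.* By the minimality of $a$, there is $\mu\in O$ with $E_\mu\cap W_\mu^{a-1}=\{0\}$. This includes $a=0$, since $W^{-1}=\{0\}$.

Let $I=\{l:a_l=a\}$, and let $\chi^{(i)}\in\mathbb R^I$ list the coefficients of $X_i^0(\mu)$ on the vectors $R_l^0$ with $l\in I$. By (11),

$$e_i\equiv\sum_{l\in I}\varepsilon_l\chi_l^{(i)}(R_l^*)^0\pmod{W^{a-1}_\mu}.$$

The vectors $\chi^{(1)},\dots,\chi^{(d)}$ are therefore independent. By (9), (11) and (13),

$$0=X_i^0\cdot e_j=\sum_{l\in I}\varepsilon_l\,\chi_l^{(i)}\chi_l^{(j)}\qquad(1\le i,j\le d).$$

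The nonsingular diagonal form with entries $(\varepsilon_l)_{l\in I}$ thus vanishes on a $d$-dimensional subspace. At least $d$ of these entries are positive. By (10), $S$ has at least $d$ positive eigenvalues for small $\delta>0$. By (12), $H$ has at least $d$ negative eigenvalues.

Finally, $X_1^0,\dots,X_d^0$ are independent as linear functionals on $W_\mu^a$, because their values on the $(R_l^*)^0$ with $l\in I$ are the vectors $\chi^{(i)}$. They all vanish on $Z_\mu\subset W_\mu^a$. Hence

$$D\ge\dim W_\mu^a\ge\dim Z_\mu+d=d_0+2d.$$

This proves the lower bounds in both cases. By Lemma A.1, the Lagrangian attains them. ∎
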